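\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{The limits of foresight in intergenerational transfers of income}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study allocation rules for summable income streams with an unbounded past and future, under balance, scale invariance, translation invariance, consistency and continuity. If awards ignore future incomes, such rules are known to be geometric. We determine how far this characterization extends. If an award may depend on the next generation's income, we find all the rules: pay-as-you-go, and a family of recursive rules that do not amplify differences in some power of wealth. If it may depend on the next two incomes, no description of this kind exists. It is then undecidable whether a recursive formula, written with arithmetic, exponentials, logarithms and case distinctions, generates a rule satisfying the axioms. Nor does any first-order condition over the real exponential field single out the formulas that do.
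\end{abstract}

\section{Introduction}

Infinite populations are a classical source of negative results in normative economics. Diamond (1965) found that equity, efficiency and continuity conflict when utility streams are ranked. Orderings that reconcile the first two cannot be constructed explicitly (Zame, 2007; Lauwers, 2010), and a computability requirement restores Arrow's dictator in a countable society (Mihara, 1997). Algaba et al.\ (2026) obtain a positive result by turning from rankings to transfers of income among generations indexed by $\Z$. They characterize the \textit{geometric} rules, under which each generation keeps a fixed share of its wealth and bequeaths the rest. In particular, call a rule \textit{regular} if it satisfies balance, scale invariance, translation invariance, consistency and continuity. Their Corollary 1 says that the regular rules that ignore future incomes are the geometric rules with a common positive share.

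Ignoring future incomes is demanding. It prevents parents from leaving more to poorer children, and it excludes pensions financed by the young. In this paper, we let an award depend on the incomes of the next $k$ generations, and we ask for which $k$ the regular rules can still be characterized. The frontier lies between $k=1$ and $k=2$.

For $k=1$, we give a complete characterization (Theorem \ref{one}). Apart from the pay-as-you-go rule, each regular rule computes the wealth of a generation as a function $F(x,y)$ of its predecessor's wealth $x$ and its own income $y$. Up to two limiting cases, the axioms hold exactly when there is an exponent $p>0$ such that
$$|F(x,y)^p-F(\tilde x,y)^p|\le |x^p-\tilde x^p|\qquad\text{for all }x,\tilde x,y.$$
No axiom mentions an exponent, and each exponent is needed for some rule.

For $k=2$, we prove two lower bounds. No algorithm decides whether a recursive formula, written with arithmetic operations, exponentials, logarithms and case distinctions, generates a regular rule (Theorem \ref{halt}). Moreover, there is a family of piecewise rational formulas $F_\theta$ that generate a regular rule if and only if $\theta$ is irrational (Theorem \ref{rot}). It follows that a first-order criterion, such as the one displayed above, exists for $k=1$ and for no larger $k$. Both bounds hold even if nobody borrows and each bequest is an arbitrarily small fraction of the heir's income. These phenomena are due to the unbounded past. With a fixed first generation, all the formulas we consider comply with the axioms.

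Our work relates to several strands of the literature. Geometric rules for finite populations were characterized by Hougaard et al.\ (2017) and Mart\'{\i}nez and Moreno-Ternero (2026a). Larger families arise when scale invariance is dropped (Mart\'{\i}nez and Moreno-Ternero, 2026b) or when agents have needs (Arribillaga et al., 2026). In those models the recursion has a starting point, so the difficulty studied here is absent. We know of no earlier characterization with foresight in the model of Algaba et al.\ (2026).

In the theory of input-driven systems, having a unique solution for each input with an infinite past is called the echo state property (Jaeger, 2001). Its link with continuity is well known (e.g., Ortega and Rossmannek, 2025), and Proposition \ref{unique} adapts that link to summable streams.

Finally, undecidability is familiar in dynamics. It is known for the stability of planar piecewise affine maps (Blondel et al., 2001), for reachability under certain one-dimensional maps (Kurganskyy et al., 2008) and, recently, for reachability on the rational projective line (Quartz et al., 2026). We store counters in the coefficients of a polynomial, an idea that we take from the work of Lohrey et al.\ (2015) on the group $\Z\wr\Z$. Results on exact reachability do not suffice here. Our formulas are continuous and carry a single number from one generation to the next, and a violation of the axioms involves a whole interval of trajectories, so an exact starting point cannot be imposed. The new step is to let the growth of incomes measure the accuracy of a computation. The transcendence measure for $e$ of Nesterenko and Waldschmidt (1996) then shows that faulty computations cannot yield a summable stream.

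\section{The model}

We use the model of Algaba et al.\ (2026). A \textbf{stream} is a summable sequence $r=(r_i)_{i\in\Z}$ of non-negative incomes. The set of streams is $L^1_+$, endowed with the norm $\|r\|=\sum_i|r_i|$. The stream $\one^j$ gives one unit to generation $j$ and nothing to the others. A stream \textbf{begins} at $j$ if $r_i=0$ for each $i<j$. An \textbf{allocation rule} is a map $\phi:L^1_+\to L^1_+$.

\head{Pay-as-you-go rule}: for each $r$ and each $i$, $\phi_i(r)=r_{i+1}$.

\medskip
The other rules of interest are recursive. A \textbf{formula of order} $k\ge1$ is a continuous function $F:\R_+^{k+1}\to\R_+$, homogeneous of degree one, such that
\begin{equation}\label{formula}
F(x,y_1,\dots,y_k)\le x+y_1,\qquad F(0,y_1,\dots,y_k)=y_1,\qquad F(1,0,\dots,0)<1.
\end{equation}
A formula of order $k$ is also one of any higher order. A \textbf{wealth path} for $r$ is a bounded non-negative sequence $(x_i)_{i\in\Z}$ such that, for each $i$,
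\begin{equation}\label{path}
x_{i+1}=F(x_i,r_{i+1},\dots,r_{i+k}).
\end{equation}
Generation $i$ holds wealth $x_i$, leaves the (possibly negative) bequest $x_{i+1}-r_{i+1}$, and is awarded
\begin{equation}\label{award}
x_i+r_{i+1}-x_{i+1}.
\end{equation}
Thus, (\ref{formula}) says that awards are non-negative, that a generation without wealth gets nothing, and that an isolated income is not passed on intact forever.

Fix $c$ with $F(1,0,\dots,0)<c<1$. By continuity and homogeneity, there is $\eta>0$ such that $F\le cx$ whenever $\sum_l y_l\le\eta x$. Otherwise, $F\le K\sum_l y_l$ with $K=1+1/\eta$. Hence $F\le cx+K\sum_l y_l$ everywhere, and each wealth path satisfies
\begin{equation}\label{bound}
x_i\le b_i(r):=K\sum_{m\ge0}c^m\,(r_{i-m}+\dots+r_{i-m+k-1}).
\end{equation}
As $b$ is a bounded linear operator on summable sequences, wealth paths are summable. The same inequality for $F$ shows that a bounded solution of (\ref{path}) up to some date continues uniquely to a wealth path.

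If $r$ begins at $j$, then (\ref{formula}) and (\ref{bound}) force $x_i=0$ for $i<j$ and $x_j=r_j$. So $r$ has exactly one wealth path, and (\ref{award}) defines an allocation $\phi^F(r)$. We say that $F$ is \textbf{admissible} if $\phi^F$ extends continuously to $L^1_+$. Streams with a beginning are dense, so the extension is unique, and we also denote it by $\phi^F$.

A formula of order one is determined by $h(u)=F(u,1)$. This can be any continuous function with $h(0)=1$ and $0\le h(u)\le 1+u$, such that $h(u)/u$ has a limit smaller than $1$ as $u\to\infty$. For $u,v>0$, let $\rho(u,v)=|\log u-\log v|$.

\head{Damped formulas}: a formula of order one is \textbf{$p$-damped}
\begin{itemize}
\item for $0<p<\infty$, if $|h(u)^p-h(v)^p|\le|u^p-v^p|$ for all $u,v\ge0$;
\item for $p=0$, if $h>0$ and $\rho(h(u),h(v))\le\rho(u,v)$ for all $0<u<v$, with strict inequality whenever $h(u)>u$;
\item for $p=\infty$, if $h(u)=1$ for $u\le1$ and $h(u)\le u$ for $u\ge1$.
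\end{itemize}

The uniform geometric rule with share $\lambda\in(0,1]$ comes from $F(x,y)=y+(1-\lambda)x$. For $\beta\in(0,1)$, the formula $F(x,y)=y+\beta(x-y)^+$ prescribes bequests to poorer heirs only. Under $F(x,y)=y-\beta\min\{x,y\}$, the young match part of the wealth of the old. All three are $1$-damped. Yet equally simple formulas can leave wealth undetermined.

\begin{example}
Let $F(x,y)=\min\{\max\{2x,y\},3y/2\}$. Let $r_i=2^i$ for $i\le0$ and $r_i=0$ otherwise. For each $a\in[1,3/2]$, there is a wealth path with $x_i=a2^i$ for $i\le0$. By Proposition \ref{unique} below, $F$ is not admissible.
\end{example}

\section{Axiomatic analysis}

\subsection{Axioms}

The first five axioms are taken from Algaba et al.\ (2026). Each is required for all streams $r$.

\head{Balance}: $\sum_i\phi_i(r)=\sum_ir_i$.

\head{Scale invariance}: $\phi(\alpha r)=\alpha\phi(r)$ for each $\alpha\ge0$.

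\head{Translation invariance}: if $r'_{i+1}=r_i$ for each $i$, then $\phi_{i+1}(r')=\phi_i(r)$ for each $i$.

\head{Continuity}: if $\|r^m-r\|\to0$, then $\|\phi(r^m)-\phi(r)\|\to0$.

\medskip
For the next axiom, let $r[j,x]$ be the sequence equal to $0$ before $j$, to $x$ at $j$, and to $r$ after $j$. Let
$$x_j(r)=r_j+\sum_{i<j}\bigl(r_i-\phi_i(r)\bigr)$$
be what generation $j$ holds once its predecessors have been paid.

\head{Consistency}: if $x_j(r)\ge0$, then $\phi_i(r[j,x_j(r)])=\phi_i(r)$ for each $i\ge j$.

\medskip
A rule is \textbf{regular} if it satisfies these five axioms. The last axiom limits how far a generation looks ahead. For $k=0$, it is the axiom of \textit{independence of a future income} in Algaba et al.\ (2026).

\head{$k$-foresight}: if $r$ and $r'$ differ only at $j$, then $\phi_i(r)=\phi_i(r')$ for each $i<j-k$.

\subsection{Preliminary results}

The first result shows that a formula generates a regular rule precisely when it is admissible, and it gives a test for admissibility.

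\begin{proposition}\label{unique}
A formula $F$ of order $k$ is admissible if and only if no stream has two distinct wealth paths. In that case, $\phi^F$ is regular and satisfies $k$-foresight.
\end{proposition}

\begin{proposition}\label{damped}
A formula of order one is admissible if and only if it is $p$-damped for some $p\in[0,\infty]$.
\end{proposition}

We now describe a way to build formulas of order two. An \textbf{interval system} is a finite directed graph, possibly with loops and parallel arcs, with the following data. Each node $q$ has a bounded open interval $J_q\subset(0,\infty)$, and these intervals have pairwise disjoint closures. Each arc $a$ from $q$ to $q'$ has an increasing homeomorphism $\psi_a:I_a\to I'_a$ between non-empty open intervals $I_a\subseteq J_q$ and $I'_a\subseteq J_{q'}$. We require that
\begin{itemize}
\item[(S1)] distinct arcs leaving the same node have disjoint ranges $I'_a$;
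\item[(S2)] for each arc, either $\inf I_a\ge1/2$, or else $\inf I'_a\ge1$ and $\psi_a(u)-\inf I'_a\le u$ on $I_a$.
\end{itemize}
A \textbf{history} along a left-infinite walk $(a_i)_{i<0}$ is a sequence $(u_i)_{i\le0}$ with $u_i\in I_{a_i}$ and $u_{i+1}=\psi_{a_i}(u_i)$ for each $i<0$.

Fix a rational $\varepsilon\in(0,1/2]$ for the rest of the paper. Extend $\psi_a$ continuously to $\R_+$ by constants. For an arc $a$ leaving $q$, let $\chi_a:\R_+\to[0,1]$ be continuous and piecewise linear, equal to $1$ on $J_q$ and to $0$ on the intervals of the other nodes. Let
$$w_a(\sigma)=\varepsilon\operatorname{dist}(\sigma,\R\setminus I'_a),\qquad
G(u,\sigma)=\max_a\ \chi_a(u)\min\bigl\{(\psi_a(u)-\sigma)^+,\,w_a(\sigma)\bigr\},$$
and define
\begin{equation}\label{gadget}
F(x,y,z)=\begin{cases}y+z\,G(x/y,\,y/z)&\text{if }yz>0,\\ y&\text{otherwise.}\end{cases}
\end{equation}
We call a formula of order two \textbf{$\varepsilon$-small} if $y\le F(x,y,z)\le(1+\varepsilon)y$. That is, each bequest lies between zero and $\varepsilon$ times the heir's income.

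\begin{proposition}\label{system}
For each interval system, (\ref{gadget}) is an $\varepsilon$-small formula of order two, and the following statements hold.
\begin{enumerate}
\item If $F$ is not admissible, there is a non-empty open interval each of whose points is the last term $u_0$ of a history with $(2/3)^T\prod_{i=-T}^{-1}u_i\to0$ as $T\to\infty$.
\item If two histories along the same walk satisfy $0<\tilde u_i-u_i\le w_{a_{i-1}}(u_i)$ for each $i\le0$, and $\sum_{T\ge1}\prod_{i=-T}^{-1}u_i<\infty$, then $F$ is not admissible.
\end{enumerate}
\end{proposition}

These three propositions are proved in the appendix.

\subsection{The main results}

\begin{theorem}\label{one}
An allocation rule is regular and satisfies $1$-foresight if and only if it is the pay-as-you-go rule, or it is $\phi^F$ for a formula $F$ of order one that is $p$-damped for some $p\in[0,\infty]$.
\end{theorem}

\begin{proof}
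The pay-as-you-go rule clearly satisfies the axioms. The other rules do so by Propositions \ref{unique} and \ref{damped}. Conversely, let $\phi$ satisfy them.

\head{Step 1}. We reduce $\phi$ to a function of two variables, adapting the argument of Algaba et al.\ (2026).

Set the incomes after date $i+1$ to zero one at a time. By \textit{$1$-foresight} and \textit{continuity}, $\phi_i(r)$ depends only on the incomes up to $i+1$. In particular, deleting the incomes after $j$ does not affect the awards before $j$. By \textit{balance}, $\sum_{i<j}\phi_i(r)\le\sum_{i\le j}r_i$, that is, $x_j(r)\ge0$.

Let $f(x,y)=\phi_0(x\one^0+y\one^1)$. This function is continuous and homogeneous, and $0\le f(x,y)\le x+y$. By \textit{consistency} and \textit{translation invariance},
\begin{equation}\label{local}
\phi_j(r)=f(x_j(r),r_{j+1})\qquad\text{for each $r$ and each $j$.}
\end{equation}

\head{Step 2}. Let $\mu=f(0,1)\in[0,1]$. If $\mu>0$, then $\phi$ is the pay-as-you-go rule.

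For $r=x\one^0+y\one^1$, we have $\phi_i(r)=0$ for $i<-1$ and $\phi_{-1}(r)=\mu x$. Hence $x_0(r)=(1-\mu)x$, and (\ref{local}) gives $f(x,y)=f((1-\mu)x,y)$. Iterating and passing to the limit, $f(x,y)=f(0,y)=\mu y$. Thus $\phi_j(r)=\mu r_{j+1}$ for all $r$ and $j$, and \textit{balance} forces $\mu=1$.

\head{Step 3}. If $\mu=0$, then $\phi$ comes from a damped formula.

Let $F(x,y)=x+y-f(x,y)$. The first two conditions in (\ref{formula}) hold. If the third failed, then $f(x,0)=0$ for each $x$, and (\ref{local}) would give $\phi(\one^0)=0$, against \textit{balance}. So $F$ is a formula. By (\ref{local}), $(x_j(r))_j$ is a wealth path for $r$ whose awards are $\phi(r)$. Hence $\phi$ is a continuous extension of $\phi^F$, and Proposition \ref{damped} applies.
\end{proof}

The appendix shows that no exponent can be omitted from Theorem \ref{one}.

We turn to order two. A formula is in \textbf{closed form} if it is written with finitely many case distinctions, using rational constants, the four arithmetic operations, $\max$, $\min$, $\exp$ and $\log$.

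A \textbf{two-counter machine} has finitely many states and transitions, and two non-negative integer counters, numbered $0$ and $1$. Each transition increments a counter, decrements a counter (which is allowed only if it is positive), or tests a counter (which is allowed only if it is zero). The machine \textbf{halts} if it can go from its initial state to its final state, starting and ending with both counters at zero. Halting is undecidable (Minsky, 1967; see Lohrey et al., 2015, for this version).

We also use the following result. The \textit{length} of a polynomial is the sum of the absolute values of its coefficients. If $P\in\Z[X]$ is non-zero, with degree at most $d\ge1$ and length at most $L\ge3$, then
\begin{equation}\label{NW}
|P(e)|\ge\exp\bigl(-1.3\cdot10^5\,d^2(\log L+d)\bigr)
\end{equation}
(Nesterenko and Waldschmidt, 1996, Theorem 4).

\begin{theorem}\label{halt}
From each two-counter machine $\M$, one can compute an $\varepsilon$-small closed-form formula $F_\M$ of order two that is admissible if and only if $\M$ does not halt.
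\end{theorem}

\begin{proof}
We proceed in four steps.

\head{Step 1}. We encode computations by polynomials.

We build a graph $\Gamma$ whose arcs act on $\Z[X]$. Start with the states of $\M$ as nodes. Replace each transition by a \textit{block}, that is, a chain of new nodes along which the following is done.
\begin{itemize}
\item[(a)] Multiply by $X^2$.
\item[(b)] For each counter $m\in\{0,1\}$ that is not being tested, add $X^m-X^{m+2}$ any number $s_m\ge0$ of times. This is a loop at a node of its own.
\item[(c)] Add $X^m$ if counter $m$ is incremented, and $-X^{m+2}$ if it is decremented.
\end{itemize}
Arcs that add $0$ link the parts of a block, so that $\Gamma$ has no parallel arcs. Call the initial state $\mathrm{in}$. Join the final state to a new node $\mathrm{out}$ by an arc that multiplies by $X^2$. A \textit{pass} is a walk from $\mathrm{in}$ to $\mathrm{out}$. The \textit{output} of one or more successive passes is the polynomial that they produce from $0$.

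Suppose a block receives $n_0+n_1X$, which encodes the counters $(n_0,n_1)$. Put $s_m=0$ if counter $m$ is tested. In the result, the coefficient of $X^{m+2}$ is $n_m-s_m$, less one if counter $m$ is decremented. The coefficient of $X^m$ is $s_m$, plus one if it is incremented. So the result can have degree at most one if and only if the transition is allowed, and it then encodes the new counters.

If instead the degree is at least two at the end of a block or of a pass, the next operation raises it to at least four. No later addition can cancel the leading term. We conclude that:
\begin{itemize}
\item if $\M$ halts, some pass has output $0$;
\item if $\M$ does not halt, the output of each pass has degree at least two, and so each succession of passes has a non-zero output.
\end{itemize}

\head{Step 2}. We define the formula.

Substitute $e$ for $X$. Each arc $a$ of $\Gamma$ then acts on a real number $v$, the \textit{register}, by an increasing affine map $\omega_a$. Let $R=10^{30}$. Number the nodes of $\Gamma$ by $q=1,2,\dots$, and let
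$$\kappa_q=R+3q,\qquad J_q=(\kappa_q-1,\kappa_q+1),\qquad \pi_q(v)=\kappa_q+\frac{v}{1+|v|}\quad(v\in\R).$$
Add a node $\star$ with
$$J_\star=(0,1),\qquad \pi_\star(v)=\frac1{\log(1/v)}\quad(0<v<1/e).$$
Add arcs from $\mathrm{out}$ to $\star$ and from $\star$ to $\mathrm{in}$, for which $\omega_a$ is the identity on $(0,1/e)$. For each arc $a$ from $q$ to $q'$, let $\psi_a=\pi_{q'}\circ\omega_a\circ\pi_q^{-1}$.

Condition (S1) holds because there are no parallel arcs. Condition (S2) needs checking only for the arc leaving $\star$, where $\psi_a(u)-\kappa_{\mathrm{in}}\le e^{-1/u}\le u$. Let $F_\M$ be given by (\ref{gadget}), with rational breakpoints for the functions $\chi_a$. It is in closed form, and it is computable from $\M$.

\head{Step 3}. If $\M$ halts, then $F_\M$ is not admissible.

A pass with output $0$ acts on the register as $v\mapsto e^Dv$, for some $D\ge2$. Repeat this pass through $\star$ infinitely often into the past, ending at $\star$ at date $0$. Number the visits to $\star$ backwards by $m=0,1,\dots$, and let $\zeta_m=e^{-2-mD}$. Let $(u_i)$ be the history whose register at visit $m$ is $\zeta_m$. Let $(\tilde u_i)$ be the one whose register there is $(1+\eta)\zeta_m$, where $0<\eta\le1/2$. Then $u_i<\tilde u_i$. The registers stay bounded, and they differ by at most $\eta$ at each date. We check that $\tilde u_i-u_i\le w_{a_{i-1}}(u_i)$ for all $i$ when $\eta$ is small.
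\begin{itemize}
\item If $a_{i-1}$ is an arc of $\Gamma$, its range is a whole interval $J_q$, and $u_i$ stays in a fixed compact subset of it. So $w_{a_{i-1}}(u_i)$ is bounded away from zero, whereas $\tilde u_i-u_i\le\eta$.
\item If $a_{i-1}$ leaves $\star$, then $u_i=\kappa_{\mathrm{in}}+\zeta_m/(1+\zeta_m)$ lies in the left half of the range. So $w_{a_{i-1}}(u_i)\ge\varepsilon\zeta_m/2$, whereas $\tilde u_i-u_i\le\eta\zeta_m$.
\item If $a_{i-1}$ enters $\star$, then $u_i=1/t$ with $t=2+mD$. So $w_{a_{i-1}}(u_i)=\varepsilon/t$, whereas $\tilde u_i-u_i\le1/(t-\eta)-1/t\le\eta/t$.
\end{itemize}
The $u_i$ are bounded, and their product over the $m$-th period is at most a constant times $1/(2+mD)$, which tends to zero. Hence $\sum_T\prod_{i=-T}^{-1}u_i<\infty$, and the second statement of Proposition \ref{system} applies.

\head{Step 4}. If $\M$ does not halt, then $F_\M$ is admissible.

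Suppose otherwise. By Proposition \ref{system}, there is a history such that
\begin{equation}\label{decay}
(2/3)^T\prod_{i=-T}^{-1}u_i\longrightarrow0.
\end{equation}
Let $S$ be the set of dates at which it visits $\star$. For $i\in S$, let $t_i=1/u_i>1$, so that the register at date $i$ is $e^{-t_i}$.

Take $i<j$ in $S$, and let $n=j-i$. Let $P$ be the output of the passes between these dates. By Step 1, $P\ne0$. Its degree is at most $5n$ and its length is at most $3n$. Moreover, $e^{-t_j}=e^De^{-t_i}+P(e)$ for some $0\le D\le2n$, and so $|P(e)|\le\exp(2n-\min\{t_i,t_j\})$. Comparing with (\ref{NW}), we obtain
\begin{equation}\label{sparse}
\min\{t_i,t_j\}\le C(j-i)^3,\qquad\text{where }C=10^8.
\end{equation}

Fix $T\ge2$. List the numbers $t_i$, for $i\in S\cap[-T,-1]$, as $t_{(0)}\ge t_{(1)}\ge\cdots$. Let $\tau_T=t_{(0)}$, or $\tau_T=1$ if the list is empty. For $m\ge1$, two of the dates of $t_{(0)},\dots,t_{(m)}$ are at most $T/m$ apart. By (\ref{sparse}), $t_{(m)}\le C(T/m)^3$. Therefore,
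$$\prod_{m\ge1}t_{(m)}\le\prod_{m=1}^{T}C\Bigl(\frac Tm\Bigr)^3=C^T\Bigl(\frac{T^T}{T!}\Bigr)^3\le(Ce^3)^T.$$
No two consecutive dates are in $S$. So at least $T/3$ of the dates in $[-T,-1]$ are outside $S$, and $u_i\ge R$ at those dates. It follows that
$$\prod_{i=-T}^{-1}u_i\ge\frac{R^{T/3}}{(Ce^3)^T\,\tau_T}\ge\frac{3^T}{\tau_T}.$$
By (\ref{decay}), $\tau_T\ge2^T$ for all large $T$.

In particular, $\tau_{T+1}>\tau_T>1$ for infinitely many $T$. For such $T$, we have $-T-1\in S$ and $t_{-T-1}>\tau_T$. Apply (\ref{sparse}) to $-T-1$ and to a date at which $\tau_T$ is attained. This gives $\tau_T\le CT^3$, which contradicts $\tau_T\ge2^T$ when $T$ is large.
\end{proof}

The machines that halt can be listed by an algorithm, so the machines that do not halt cannot. This yields the following consequence.

\begin{corollary}
Let $k\ge2$. No algorithm decides whether a closed-form formula of order $k$ generates a regular rule, and no algorithm lists exactly the closed-form expressions that do. This remains true for $\varepsilon$-small formulas of order two.
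\end{corollary}

\section{Further insights}

The formulas in Theorem \ref{halt} use exponentials and logarithms. The next result shows that formulas without them already defeat every criterion of the kind found in Theorem \ref{one}.

For $\theta\in(0,1/2)$, consider the interval system with a single node, with interval $J=(1/2,1)$, and with the two loops
$$u\mapsto u+\theta\ \text{ on }\ (\tfrac12,1-\theta),\qquad u\mapsto u+\theta-\tfrac12\ \text{ on }\ (1-\theta,1).$$
Conditions (S1) and (S2) hold. Let $F_\theta$ be given by (\ref{gadget}), with $\chi_a\equiv1$. It is a piecewise rational function of $(\theta,x,y,z)$, with finitely many pieces described by polynomial inequalities.

\begin{theorem}\label{rot}
For $\theta\in(0,1/2)$, the $\varepsilon$-small formula $F_\theta$ generates a regular rule if and only if $\theta$ is irrational.
\end{theorem}

\begin{proof}
Each history satisfies $u_{-T}\equiv u_0-T\theta$ modulo $1/2$, and $u_{-T}\not\equiv0$ because $u_{-T}\in J$.

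\head{Case 1}: $\theta$ is irrational. Each non-empty open interval contains a point congruent to $T\theta$ for some $T\ge1$. Such a point is not the last term of any history. By the first statement of Proposition \ref{system}, $F_\theta$ is admissible.

\head{Case 2}: $\theta$ is rational. Each irrational point of $J$ has a unique preimage, which is again irrational. So an irrational $u_0\in J$ is the last term of a periodic history. For small $\eta>0$, $\tilde u_i=u_i+\eta$ is a history along the same walk, and $\eta\le w_{a_{i-1}}(u_i)$ for each $i$. As $\max_iu_i<1$, the second statement of Proposition \ref{system} shows that $F_\theta$ is not admissible.
\end{proof}

By a \textbf{first-order criterion} for order $k$, we mean a sentence that holds for a formula $F$ of order $k$ exactly when $F$ is admissible. The sentence may use a symbol for $F$, real constants, $+$, $\times$, $<$, $=$, $\exp$, logical connectives, and quantifiers over real numbers.

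\begin{corollary}
For $k\ge1$, there is a first-order criterion for order $k$ if and only if $k=1$.
\end{corollary}

\begin{proof}
For $k=1$, Proposition \ref{damped} provides one. Suppose there is one for some $k\ge2$, and substitute $F_\theta$ in it. By Theorem \ref{rot}, the irrational numbers in $(0,1/2)$ are then definable in the ordered field of real numbers with exponentiation. But each subset of $\R$ definable in that structure is a finite union of points and intervals (Wilkie, 1996).
\end{proof}

If Schanuel's conjecture holds, the theory of that structure is decidable (Macintyre and Wilkie, 1996). Under that conjecture, admissibility of closed-form formulas is therefore decidable for order one. None of our other results relies on it.

Algaba et al.\ (2026) find that the choice of norm affects their characterization. Replacing the taxicab norm by the sup-norm does not affect ours.

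\begin{proposition}
Theorems \ref{one}, \ref{halt} and \ref{rot} remain true if continuity in the sup-norm replaces continuity in the definitions of regular rules and admissible formulas.
\end{proposition}

\begin{proof}
Theorem \ref{one} and the necessity part of Proposition \ref{unique} use continuity only along sequences that converge in both norms, and only to obtain the convergence of single awards. It remains to see that $\phi^F$ is sup-continuous when wealth paths are unique. Let $r^m\to r$ in the sup-norm, and let $x^m$ and $x$ be the wealth paths of these streams. By (\ref{bound}), $x_i^m\le b_i(r)+o(1)$ uniformly in $i$. So each coordinatewise limit point of $(x^m)$ is a wealth path for $r$, and $x^m\to x$ coordinatewise. As $b_i(r)\to0$ when $|i|\to\infty$, the convergence is uniform. By (\ref{award}), the awards converge uniformly too.
\end{proof}

\section{Discussion}

We have shown that the characterization of the balanced uniform geometric rules extends to one generation of foresight, and that with two generations there is neither an algorithmic nor a first-order test for the resulting formulas.

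The frontier has a simple explanation. With one generation of foresight, scale invariance leaves a single relevant ratio at each date, and the next income can give it any value. The possible steps can then be chained in any order, and a separating line in the plane produces the exponent $p$. With two generations, each income enters two consecutive decisions. The ratio of wealth to the next income is carried from one decision to the other, and it serves as a memory.

The unbounded past is essential. On streams that begin at a fixed date, wealth paths are always unique, and the proof of Proposition \ref{unique} shows that each formula yields a balanced, scale invariant, consistent and continuous allocation.

Two questions remain. Our lower bounds do not depend on imposing balance or translation invariance, as both come with admissibility. Theorem \ref{one} does assume them, and we have not characterized the rules that arise without them. We also do not know whether admissibility is decidable for piecewise linear, or piecewise rational, formulas of order two with rational coefficients.

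\section{Appendix}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{unique}]
Let $F$ be admissible, and let $x$ be a wealth path for $r$. The wealth path of $r[j,x_j]$ agrees with $x$ from date $j$ on. As $x$ is summable, $r[j,x_j]\to r$ when $j\to-\infty$. By continuity, $\phi^F_i(r)=x_i+r_{i+1}-x_{i+1}$ for each $i$. So two wealth paths for $r$ differ by a constant. Being summable, they coincide.

Conversely, suppose that no stream has two wealth paths. Let $r^m\to r$, and let $x^m$ be a wealth path for $r^m$. As $0\le x^m\le b(r^m)$ and $b(r^m)\to b(r)$, the $x^m$ are bounded and have uniformly small tails. So they form a relatively compact subset of $L^1_+$. Each limit point is a wealth path for $r$, because $F$ is continuous. Taking streams $r^m$ with a beginning shows that $r$ has a wealth path. Uniqueness then shows that this path depends continuously on $r$. Thus (\ref{award}) defines a continuous extension of $\phi^F$.

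This extension satisfies \textit{balance}, by telescoping. It satisfies \textit{scale invariance} and \textit{translation invariance}, by uniqueness. Telescoping also gives $x_j(r)=x_j$, so \textit{consistency} follows from the observation on $r[j,x_j]$ above. Finally, \textit{$k$-foresight} holds for streams with a beginning, by (\ref{path}), and it passes to the limit.
\end{proof}

For Proposition \ref{damped} we need a lemma. Given a formula of order one, call an interval $I=[s,t]$, with $0<s<t$, \textit{active} if $h>0$ on $I$ and $h(s)\ne h(t)$. Its \textit{growth} and its \textit{stretch} are
$$\gamma(I)=\min_{u\in I}\frac{h(u)}u,\qquad\ell(I)=\frac{\rho(h(s),h(t))}{\rho(s,t)}.$$

\begin{lemma}\label{cycle}
A formula of order one is not admissible in either of the following cases.
\begin{enumerate}
\item There are active intervals $I_1,\dots,I_n$, not necessarily distinct, with $\prod_m\gamma(I_m)>1$ and $\prod_m\ell(I_m)>1$.
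\item There is an active interval $I_1$ with $\gamma(I_1)>1$ on which $h$ preserves $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, choose $0<\ell_m<\ell(I_m)$ with $\prod_m\ell_m\ge1$. In the second, let $n=1$ and $\ell_1=1$. We claim that there is $\delta_0>0$ such that, for each $m$ and each $\delta\in(0,\delta_0]$, there are $u,\tilde u\in I_m$ with
\begin{equation}\label{pair}
\rho(h(u),h(\tilde u))=\delta\qquad\text{and}\qquad\rho(u,\tilde u)\le\delta/\ell_m.
\end{equation}
This is clear in the second case. In the first, let $I_m=[s,t]$ and $N=\lfloor\rho(h(s),h(t))/\delta\rfloor$. By the intermediate value theorem, there are $N+1$ increasing points of $I_m$ at which the successive values of $\log h$ differ by exactly $\delta$. Two consecutive ones are at $\rho$-distance at most $\rho(s,t)/N\le(1+1/N)\delta/\ell(I_m)$. For small $\delta$, this gives (\ref{pair}).

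We build two wealth paths backwards from distinct positive numbers $x_0$ and $\tilde x_0$, using $I_1,\dots,I_n$ cyclically. Given $x_{i+1}$ and $\tilde x_{i+1}$, apply (\ref{pair}) with $\delta=\rho(x_{i+1},\tilde x_{i+1})$. Label the two points so that $h(u)/h(\tilde u)=x_{i+1}/\tilde x_{i+1}$, and let
$$r_{i+1}=x_{i+1}/h(u),\qquad x_i=u\,r_{i+1},\qquad\tilde x_i=\tilde u\,r_{i+1}.$$
Then (\ref{path}) holds for both sequences. The distance $\rho(x_i,\tilde x_i)$ does not increase over a full backward cycle. So it never exceeds $\delta_0$, provided $\rho(x_0,\tilde x_0)$ is small enough.

Each step divides both wealths by at least $\gamma(I_m)$, and $r_{i+1}\le x_{i+1}/\min_{I_m}h$. Hence $x_i$, $\tilde x_i$ and $r_i$ decay geometrically as $i\to-\infty$. With $r_i=0$ for $i>0$, we obtain a stream with two wealth paths.
\end{proof}

\begin{proof}[Proof of Proposition \ref{damped}]
Let $F$ be admissible. Consider the points $(\log\gamma(I),\log\ell(I))$, for $I$ active. If a convex combination of them had two positive coordinates, so would one with rational weights, against Lemma \ref{cycle}. Separating their convex hull from the open positive quadrant, we find $\alpha,\beta\ge0$, not both zero, such that
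$$\alpha\log\gamma(I)+\beta\log\ell(I)\le0\qquad\text{for each active }I.$$

\head{Case 1}: $\beta=0$. No active interval lies in the open set $\{u>0:h(u)>u\}$, so $h$ is constant on each of its components. A component with left endpoint $s>0$ would have $h\equiv h(s)=s$, which is absurd. As $h(0)=1$, the set is $(0,1)$, and $h\equiv1$ on it. Thus $F$ is $\infty$-damped.

\head{Case 2}: $\beta>0$. Let $p=\alpha/\beta$ and $\Omega=\{u>0:h(u)>0\}$. For each interval $I=[s,t]\subset\Omega$,
$$\rho(h(s),h(t))\le\rho(s,t)\max_{u\in I}\,(u/h(u))^p.$$
So $h$ is locally Lipschitz on $\Omega$ and, almost everywhere on $\Omega$,
\begin{equation}\label{elast}
\frac{u\,|h'(u)|}{h(u)}\le\Bigl(\frac u{h(u)}\Bigr)^p.
\end{equation}

If $p>0$, this reads $|(h^p)'|\le(u^p)'$. Hence $|h(u)^p-h(v)^p|\le|u^p-v^p|$ on the closure of each component of $\Omega$. If $h$ vanishes somewhere in $[u,v]$, let $s$ and $t$ be its first and last zeros there. Then $h(u)^p+h(v)^p\le(s^p-u^p)+(v^p-t^p)\le v^p-u^p$. Thus $F$ is $p$-damped.

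If $p=0$, then $h$ does not increase $\rho$ on any component of $\Omega$. So $h$ cannot tend to zero at a positive finite endpoint of a component, and $\Omega=(0,\infty)$. Suppose that $\rho(h(u),h(v))=\rho(u,v)$ with $0<u<v$ and $h(u)>u$. Then $h$ preserves $\rho$ on $[u,v]$, and a short interval $[u,u']$ contradicts Lemma \ref{cycle}. Thus $F$ is $0$-damped.

\medskip
Conversely, let $F$ be $p$-damped. Suppose that two wealth paths $x$ and $\tilde x$ for a stream $r$ differ at date $j$. Then they differ at each $i\le j$. Let $M_i=\max\{x_i,\tilde x_i\}$, which is positive for $i\le j$ and tends to zero as $i\to-\infty$. So the \textit{growth dates}, that is, the dates $i<j$ with $M_{i+1}>M_i$, are unbounded below. At a growth date $r_{i+1}>0$, because $F(1,0)<1$. At such a date, let $u_i<v_i$ be the numbers $x_i/r_{i+1}$ and $\tilde x_i/r_{i+1}$ in increasing order. Then
\begin{equation}\label{grow}
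h(u_i)\ne h(v_i)\qquad\text{and}\qquad\max\{h(u_i),h(v_i)\}>v_i.
\end{equation}

If $0<p<\infty$, homogeneity and continuity give $|x_{i+1}^p-\tilde x_{i+1}^p|\le|x_i^p-\tilde x_i^p|$ for each $i$. As these differences tend to zero when $i\to-\infty$, they all vanish, a contradiction.

If $p=\infty$, the first part of (\ref{grow}) gives $v_i>1$. Then $h(u_i)\le v_i$ and $h(v_i)\le v_i$, against the second part.

Finally, let $p=0$. Both paths are positive right after a growth date, because $h>0$. They stay positive up to date $j$. Indeed, a step with zero income multiplies both by $F(1,0)$, which cannot be zero if they still differ afterwards. So $\delta_i=\rho(x_i,\tilde x_i)$ is defined, positive and non-increasing for $i\le j$.

By (\ref{grow}), $v_i<cv_i+K$, so $v_i$ is bounded over growth dates. As $h$ is continuous and positive, $\delta_{i+1}=\rho(h(u_i),h(v_i))$ is bounded over these dates too. Hence $\delta_i$ has a limit $\delta\in(0,\infty)$ as $i\to-\infty$. Along a sequence of growth dates tending to $-\infty$, $(u_i,v_i)$ converges to some $(u,v)$ with $v=e^\delta u$ and $\rho(h(u),h(v))=\delta$. It follows that $0<u<v$ and $\rho(h(u),h(v))=\rho(u,v)$. As $F$ is $0$-damped, $h(u)\le u$.

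Far along the sequence, we thus have $h(u_i)<v_i$ and $v_i>u$. As $h(s)/s$ is non-increasing in $s$, also $h(v_i)\le v_i\,h(u)/u\le v_i$. This contradicts (\ref{grow}).

In all cases, $F$ is admissible by Proposition \ref{unique}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{system}]
The function $G$ is continuous and bounded, and $0\le G(u,\sigma)\le\varepsilon\sigma$. So $0\le F-y\le\min\{\varepsilon y,\,z\sup G\}$. This shows that $F$ is continuous and $\varepsilon$-small, and that $F(1,0,0)=0$. Homogeneity is clear.

The other two conditions in (\ref{formula}) follow from $G(u,\sigma)\le u\sigma$, which we now check. If the term of $G$ for arc $a$ is positive, then $\sigma\in I'_a$ and $u>\inf I_a$. In the first case of (S2), the term is at most $\sigma/2\le u\sigma$. In the second, it is at most $\psi_a(u)-\inf I'_a\le u\le u\sigma$.

Where incomes are positive, let $u_i=x_i/r_{i+1}$ and $\sigma_i=r_i/r_{i+1}$. Then (\ref{path}) becomes
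\begin{equation}\label{reduced}
u_{i+1}=\sigma_{i+1}+G(u_i,\sigma_{i+1}).
\end{equation}
Let $u\in J_q$. If $\sigma$ is in the range of no arc leaving $q$, then $G(u,\sigma)=0$. Otherwise, by (S1), it is in the range of exactly one such arc $a$, and
\begin{equation}\label{clamp}
\sigma+G(u,\sigma)\ \text{ is the point of }\ [\sigma,\sigma+w_a(\sigma)]\subset I'_a\ \text{ nearest to }\psi_a(u).
\end{equation}

For the first statement, take two wealth paths for a stream $r$. After a translation, they differ at each $i\le0$. By (\ref{gadget}), $r_ir_{i+1}>0$ for each $i\le0$. Let $U_i$ be the open interval between $u_i$ and $\tilde u_i$. By (\ref{reduced}), its closure lies in $[\sigma_i,\sigma_i+w_a(\sigma_i)]$ for some arc $a$. So it lies in a single interval $J_{q_i}$, and also in $[\sigma_i,3\sigma_i/2]$.

For $i<0$, $G(\cdot,\sigma_{i+1})$ is not constant on $J_{q_i}$. So (\ref{clamp}) applies there, for an arc $a_i$ from $q_i$ to $q_{i+1}$. By the intermediate value theorem, each $u'\in U_{i+1}$ equals $\sigma_{i+1}+G(u,\sigma_{i+1})$ for some $u\in U_i$. As $u'$ is interior to the interval in (\ref{clamp}), we have $u'=\psi_{a_i}(u)\in I'_{a_i}$, and hence $u\in I_{a_i}$. Thus each point of $U_0$ is the last term of a history whose $i$-th term lies in $U_i$. The product of its terms over $[-T,-1]$ is at most
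$$(3/2)^T\prod_{i=-T}^{-1}\sigma_i=(3/2)^T\,r_{-T}/r_0,$$
and $r_{-T}\to0$, as desired.

For the second statement, let $r_1=1$, $r_i=u_ir_{i+1}$ for $i\le0$, and $r_i=0$ for $i>1$. By assumption, $r$ is summable, and $\sigma_i=u_i$ for $i\le0$. By (\ref{clamp}), both histories satisfy (\ref{reduced}). So $x_i=r_i$ and $\tilde x_i=\tilde u_ir_{i+1}\le3r_i/2$, for $i\le0$, are distinct bounded solutions of (\ref{path}) up to date $0$. They continue to two wealth paths for $r$.
\end{proof}

\subsection{Each exponent in Theorem \ref{one} is needed}

A formula of order one is recovered from its rule by $F(x,y)=x+y-\phi^F_0(x\one^0+y\one^1)$. So it suffices to give, for each $p$, a formula that is $q$-damped only for $q=p$. For finite $q$, a $q$-damped formula satisfies (\ref{elast}) with exponent $q$ wherever $h$ is positive and differentiable.
\begin{itemize}
\item For $0<p<\infty$, let $E=[2^{-p},2^{-p}+\eta]\cup[2^p,2^p+\eta]$, and let $h(u)^p$ be one plus the measure of $E\cap[0,u^p]$. For small $\eta>0$, we have $h\le3/2$, and this is a $p$-damped formula. Equality holds in (\ref{elast}) inside the two intervals on which $h$ increases. On the first, $u<h(u)$, which forces $q\le p$ and excludes $q=\infty$. On the second, $u>h(u)$, which forces $q\ge p$.
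\item For $p=0$, let $\log h(u)=\int_0^u(1-|8s-5|)^+\,ds/s$. This formula is $0$-damped. At $u=5/8$, the left side of (\ref{elast}) equals $1$ and $u<h(u)$, which excludes each $q>0$.
\item For $p=\infty$, let $h(u)=\max\{1/2,\min\{1,3-2u\}\}$. This formula is $\infty$-damped. As $u$ decreases to $1$, the left side of (\ref{elast}) tends to $2$ and the right side tends to $1$, which excludes each finite $q$.
\end{itemize}

\end{document}
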